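# The Optimal Variance Condition for Byzantine-Resilient Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How noisy can correct gradients be before $f$ Byzantine workers out of $n$ defeat every gradient aggregation rule (GAR)? Suppose only that the noise covariance has largest eigenvalue at most $\lambda$ and trace at most $r\lambda$. For all $n>2f$, we prove that the smallest achievable squared bias is, up to universal constants,
$$\lambda\left(\frac{f}{n-2f}+\frac{\sqrt{fr}}{n-2f}+\frac{fr}{(n-2f)^2}\right).$$
A deterministic rule, Sieve, attains this bound. Like multi-Bulyan, it is strongly Byzantine resilient and its cost is linear in the dimension $d$. For isotropic noise in high dimension and $f\le n/4$, it lowers the control ratio $\eta(n,f)$ of multi-Bulyan from order $\sqrt{n+f^2}$ to order $\sqrt f/n$, which we prove optimal. For noise with i.i.d. coordinates, its slowdown as $d\to\infty$ is at least $1-n^{2-n}$, compared with $(n-2f-2)/n$.

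## I. Introduction

In distributed stochastic gradient descent (SGD), a server combines $n$ noisy estimates of a gradient $g$. Zero-mean errors in the combined vector average out over the iterations, but systematic errors do not. The damage that Byzantine workers can cause is thus governed by the *bias* $\|\mathbb EF-g\|$ of the rule $F$. Progress is guaranteed as long as the bias stays below $\|g\|$.

El-Mhamdi, Guerraoui and Rouault [1] build multi-Bulyan from Krum [2] and Bulyan [3]. For $n\ge4f+3$, their main theorem gives strong Byzantine resilience, a cost linear in $d$, and a slowdown of $(n-2f-2)/n$ relative to averaging. It needs the variance condition $\eta(n,f)\sqrt d\,\sigma<\|g\|$, where $d\sigma^2$ is the total noise variance and $\eta(n,f)^2$ has order $n+f^2$. They close by asking whether $\eta(n,f)$ can be reduced.

Two lines of work give partial answers. The first compares the output with the average of the correct vectors, deterministically. Nearest-neighbor mixing is order-optimal for this criterion [4], and multi-Krum was recently analyzed in the same way [5]. The second is robust mean estimation, where the optimal *total* error is known [6], [7], [8]. The table shows the resulting orders for $f\le n/4$ and $\lambda=1$.

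| Approach | Squared bias or error bound |
|---|---|
| multi-Bulyan [1] | $(n+f^2)\,r$ |
| Nearest-neighbor mixing [4] | $fr/n$ |
| Optimal robust mean estimation [6]–[8] | $f/n+r/n$ |
| **This paper, upper and lower bound** | $f/n+\sqrt{fr}/n+fr/n^2$ |

The third row includes the sampling error $r/n$, which dominates in high dimension. How much of this error can an attacker turn into bias? We answer this question up to constants. For $r\ge f$, our bound improves on the third row by a factor of order $\min\{\sqrt{r/f},\,n/f\}$, and no rule does better.

The term $fr/n^2$ has precedents for Gaussian data. It appears in robust estimation of the empirical mean [10] and in lower bounds on empirical sensitivity [11]. Spectral rules such as CAF [9] have squared bias $O(\frac fn\mathbb E\|\widehat\Sigma\|)$, where $\widehat\Sigma$ is the empirical covariance of the correct vectors. This is $O(f/n+fr/n^2)$ for Gaussian noise. Under a variance assumption alone, however, $\mathbb E\|\widehat\Sigma\|$ can have order $r$. We need no assumption on the tails, and we show that the price of this generality is the term $\sqrt{fr}/n$. Our bounds also remain tight up to $n=2f+1$.

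As in [1], a GAR sees the gradients of a single round. Protocols that use the history of each worker [12] follow a different model.

**Paper organization.** Section II gives the model, the algorithm and the definitions. Section III bounds the bias of Sieve. Section IV treats strong resilience, cost and slowdown. Section V proves the lower bounds, and Section VI discusses limitations.

## II. Background

### A. Stochastic Gradient Descent

The server minimizes a cost $Q$ through the updates $x_{t+1}=x_t-\gamma_tF(X_1,\dots,X_n)$. Fix one round, let $n>2f\ge2$, and put
$$m=n-f,\qquad h=n-2f.$$
An unknown set $H$ of $m$ workers is correct. Their vectors $X_i=V_i$ are independent copies of a random vector $G\in\mathbb R^d$ with mean $g=\nabla Q(x_t)$ and covariance $\Sigma$. An *attack* chooses the other $f$ vectors, possibly at random, knowing the rule, the law of $G$ and all correct vectors. We write
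$$T=\operatorname{tr}\Sigma,\qquad Z_i=V_i-g,\qquad \bar V=\frac1m\sum_{i\in H}V_i,\qquad S=\sum_{i\in H}\|Z_i\|^2.$$

For $\lambda>0$ and $r\in\{1,\dots,d\}$, let $\mathcal P(\lambda,r)$ be the set of laws with $\Sigma\preceq\lambda I$ and $T\le r\lambda$. These laws satisfy $\|\Sigma\|_{\mathrm F}\le\lambda\sqrt r$. The choice $r=1$ constrains only the trace, and $r=d$ constrains only the largest eigenvalue. Define
$$\rho^2=\lambda\left(\frac fh+\frac{\sqrt{fr}}h+\frac{fr}{h^2}\right).$$
The letters $C$ and $c$ denote positive universal constants that may change between occurrences. Matrix norms without a subscript are operator norms, and $z^{\otimes2}=zz^\top$.

### B. Algorithm

For nonnegative weights $w$ on the inputs, set
$$|w|=\sum_iw_i,\qquad \mu_w=\frac1{|w|}\sum_iw_iX_i,\qquad \Gamma_w=\sum_iw_i(X_i-\mu_w)^{\otimes2}.$$
If $0\le u\le w$ and $|u|>0$, then
$$(\mu_u-\mu_w)^{\otimes2}\preceq\frac{|w|-|u|}{|w|\,|u|}\,\Gamma_w. \tag{1}$$
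Indeed, for $u\ne w$ we have $\Gamma_w=\Gamma_u+\Gamma_{w-u}+\frac{|w||u|}{|w|-|u|}(\mu_u-\mu_w)^{\otimes2}$.

Sieve takes $f$ and $r$ as parameters and does not need $\lambda$. Let
$$s=\min\{f,h/4\},\qquad k_0=\min\{\lceil\sqrt{fr}\rceil,\lfloor h/4\rfloor\}.$$
Put $k=k_0$ if $k_0\ge2f$, and $k=0$ otherwise.

**Algorithm 1 (Sieve).**

1. *Trim.* If $k=0$, let $U=\{1,\dots,n\}$. Otherwise find the smallest closed ball that is centered at an input and contains at least $n-k$ inputs. Double its radius, and let $U$ index the inputs in the doubled ball. Set
$$M=|U|-f-s,\qquad \mathcal W=\{w\in[0,1]^U:|w|=M\}.$$

2. *List candidate centers.* Start from $u=\mathbf 1_U$ and repeat the following while $u\neq0$.
   - Let $\ell_1\ge\dots\ge\ell_6$ be the top eigenvalues of $\Gamma_u$, padded with zeros if $d<6$, with orthonormal eigenvectors $v_a$.
   - Add to a list $L$ the projections of all $X_i$, $i\in U$, onto $\mu_u+\operatorname{span}\{v_a:a\le6,\ \ell_a>0\}$. If $\ell_6=0$, stop.
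   - Let $t_i=\sum_{a\le6}\langle X_i-\mu_u,v_a\rangle^2/\ell_a$. Replace each $u_i$ by $u_i(1-t_i/\max_{j:u_j>0}t_j)$.

3. *Weigh.* For each $y\in L$, minimize $\|\sum_iw_i(X_i-y)^{\otimes2}\|$ over $\mathcal W$ to within a factor 2. Among these solutions, let $w'$ have the smallest $\|\Gamma_{w'}\|$. Let $w^\circ$ be the constant vector in $\mathcal W$. Take $w=w^\circ$ if $\|\Gamma_{w^\circ}\|\le4\|\Gamma_{w'}\|$, and $w=w'$ otherwise. Set $\Phi=\|\Gamma_w\|$.

4. *Clamp.* Let $\mathrm{lo}_j$ and $\mathrm{hi}_j$ be the $(f+1)$-th smallest and largest of the $n$ inputs in coordinate $j$. Let $\omega=4n\sqrt{\Phi/r}$. Return $F=\Pi\mu_w$, where $\Pi$ is the projection onto $\prod_j[\mathrm{lo}_j-\omega,\mathrm{hi}_j+\omega]$.

Since $|U|\ge n-k$ and $k,s\le h/4$, we always have
$$M\ge n/2,\qquad M-f\ge h/2. \tag{2}$$

Step 2 is a variant of the SIFT filter [13], and Step 3 uses the convex program of [14]. Ending with a coordinate-wise operation is the idea behind Bulyan [3]. The key choice is in Step 1, which may discard about $\sqrt{fr}$ vectors, far more than $f$. Discarding correct vectors can move the average a long way, but it moves it only a little in any direction fixed in advance.

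### C. Byzantine Resilience

**Definition 1** ([2]). For $0\le\alpha<\pi/2$, a rule is *$(\alpha,f)$-Byzantine resilient* for the law of $G$ if two conditions hold under every attack. First, $\langle\mathbb EF,g\rangle\ge(1-\sin\alpha)\|g\|^2>0$. Second, for $q=2,3,4$, the moment $\mathbb E\|F\|^q$ is bounded by a linear combination of products of moments of $\|G\|$ of total order $q$.

This is the sufficient condition for *weak* resilience used in [1]. If it holds at every $x$ with a common $\alpha$, then $\nabla Q(x_t)\to0$ almost surely, under hypotheses (i)–(iii) and (v) of [1, Lemma 2] on the cost, the step sizes and the gradient estimator. We keep those hypotheses and replace only hypothesis (iv), the variance condition.

**Definition 2** ([1]). A weakly resilient rule is *strongly* resilient if each coordinate of its output is within $O(1/\sqrt d)$, in expectation, of that coordinate of a correct gradient.

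This definition needs a scale. We read it with $n$ fixed, $T=1$ and $\Sigma_{jj}=O(1/d)$, and we prove an explicit inequality that holds without this normalization.

**Definition 3.** When all workers are correct, the *slowdown* of $F$ is $(T/n)/\mathbb E\|F-g\|^2$.

An average of $\tilde m$ prescribed gradients has slowdown $\tilde m/n$, in agreement with the count used in [1].

## III. Sieve: Bias and Weak Byzantine Resilience

**Theorem 1.** *Let $n>2f$. For every $\lambda>0$, every law in $\mathcal P(\lambda,r)$ and every attack, Sieve satisfies*
$$\|\mathbb EF-g\|\le\beta_0:=C\min\{\rho,\sqrt{nT/h}\}.$$
*If $\beta_0<\|g\|$, Sieve is $(\alpha,f)$-Byzantine resilient with $\sin\alpha=\beta_0/\|g\|$.*

The ratio in [1] satisfies $\eta(n,f)^2\ge n$. Up to a universal constant, our condition is therefore never more demanding than theirs, whatever $r$ is chosen.

*Proof.* We first bound $\Phi$ through three lemmas. Let
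$$\mathcal A=\{a\in\mathbb R^H:\|a\|_2\le1,\ \|a\|_\infty\le s^{-1/2}\},$$
$$Y=\sup_{a\in\mathcal A}\Big(\Big\|\sum_ia_iZ_i\Big\|^2-3\sum_ia_i^2\|Z_i\|^2\Big).$$
The first lemma is the main probabilistic step. Decoupling by a random partition is classical (see, e.g., [16]). Here we add a quadratic penalty that absorbs the mean of the decoupled process. This gives a bound with no logarithm, under second moments only.

**Lemma 1.** $\ \mathbb EY\le2m\lambda+8m\|\Sigma\|_{\mathrm F}/\sqrt s$.

*Proof.* Let $I$ be a uniformly random subset of $H$, let $J=H\setminus I$, and write $z_I=\sum_{i\in I}a_iZ_i$. With $\Delta=\sum_ia_i^2\|Z_i\|^2$,
$$\mathbb E_I\langle z_I,z_J\rangle=\tfrac14(\|z_H\|^2-\Delta),\qquad \mathbb E_I\|z_J\|^2=\tfrac14(\|z_H\|^2+\Delta).$$
Hence $Y\le8\,\mathbb E_IY_I$, where $Y_I=\sup_{a\in\mathcal A}\big(\langle z_I,z_J\rangle-\frac12\|z_J\|^2\big)$. Note that $Y_\emptyset=0$.

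Fix $I\neq\emptyset$ and condition on $(Z_j)_{j\in J}$. This fixes the set $\mathcal U=\{z_J:a\in\mathcal A\}$. Put $t=|I|\lambda$ and
$$\varphi(x)=\max_{|b|\le s^{-1/2}}(bx-tb^2/2).$$
The function $\varphi$ is $s^{-1/2}$-Lipschitz, and $0\le\varphi(x)\le x^2/(2t)$. For every $y$ and every $a\in\mathcal A$,
$$\langle z_I,y\rangle\le\frac t2+\sum_{i\in I}\varphi(\langle Z_i,y\rangle),\qquad \sum_{i\in I}\mathbb E\varphi(\langle Z_i,y\rangle)\le\frac{\|y\|^2}2.$$
Therefore
$$Y_I\le\frac t2+\sup_{y\in\mathcal U}\sum_{i\in I}\big(\varphi(\langle Z_i,y\rangle)-\mathbb E\varphi(\langle Z_i,y\rangle)\big).$$
Let $\zeta=\sum_{i\in I}\varepsilon_iZ_i$, with independent uniform signs $\varepsilon_i$. By the symmetrization and contraction inequalities [17, Ch. 11], the expected supremum is at most $2s^{-1/2}\,\mathbb E\sup_{y\in\mathcal U}\langle\zeta,y\rangle$.

Since $\|a\|_2\le1$, we have $\sup_{y\in\mathcal U}\langle\zeta,y\rangle\le(\sum_{j\in J}\langle\zeta,Z_j\rangle^2)^{1/2}$. The unconditional expectation of the right side is at most $\sqrt{|I||J|}\,\|\Sigma\|_{\mathrm F}\le m\|\Sigma\|_{\mathrm F}/2$. Thus $\mathbb EY_I\le|I|\lambda/2+m\|\Sigma\|_{\mathrm F}/\sqrt s$. Averaging over $I$ proves the lemma. ∎

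Let $K=\max\{k,s\}$ and $N=\sup_{a\in\mathcal A}\|\sum_{i\in H\cap U}a_iZ_i\|$. The second half of the next proof is a duality and rounding argument of the kind used in [15], [7], [8].

**Lemma 2.** *We have $N^2\le\min\{S,\ Y+294\,S/K\}$. Moreover, some $w^*\in\mathcal W$ supported on $H$ satisfies $\sum_iw_i^*Z_i^{\otimes2}\preceq2N^2I$.*

*Proof.* Cauchy–Schwarz gives $N^2\le S$. For the other bound it suffices to show that $\sum_{i\in H\cap U}a_i^2\|Z_i\|^2\le98S/K$ on $\mathcal A$. If $k=0$, this sum is at most $S/s=S/K$.

If $k>0$, then $K=k\ge2f$. Put $t^2=S/(k-f)\le2S/k$. At least $m-(k-f)=n-k$ correct vectors lie within distance $t$ of $g$. The smallest ball of Step 1 thus has radius at most $2t$. It contains one of these vectors, since $2(n-k)>n$. Its center is then within $3t$ of $g$, and every input in $U$ is within $7t$ of $g$. The sum is at most $49t^2\le98S/K$.

We now construct $w^*$. We may assume $N>0$, since otherwise $Z_i=0$ on $H\cap U$. All sums below run over $H\cap U$. Fix $P\succeq0$ of trace 1, let $y_i=(Z_i^\top PZ_i)^{1/2}$, and draw $\xi\sim\mathcal N(0,P)$. The set $\mathcal A$ is invariant under sign changes, so for $a\in\mathcal A$,
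$$\sum_ia_iy_i=\sqrt{\pi/2}\ \mathbb E_\xi\sum_ia_i|\langle Z_i,\xi\rangle|\le\sqrt{\pi/2}\,N.$$
Take $a_i=\min\{y_i/(\sqrt2N),s^{-1/2}\}$. If $\|a\|_2>1$, then $a/\|a\|_2$ lies in $\mathcal A$ and its inner product with $y$ exceeds $\sqrt2N$, a contradiction. So $\|a\|_2\le1$. Consequently at most $s$ indices have $a_i=s^{-1/2}$, and the other indices satisfy $\sum y_i^2\le2N^2$.

For each $P$, there is thus a $u\in[0,1]^{H\cap U}$ with $|u|\ge|H\cap U|-s$ and $\sum_iu_iZ_i^\top PZ_i\le2N^2$. By the minimax theorem, a single such $u$ works for all $P$. Since $|u|\ge M$, scaling $u$ down gives $w^*$. ∎

**Lemma 3.** $\ \Phi\le864\,N^2$.

*Proof.* Let $\Phi^*=2N^2$. During Step 2, put $u_i^*=u_iw_i^*$ and $\nu=\mu_{u^*}$. Initially $|u^*|=M$ and $|u-u^*|\le M$, by (2). Since $u^*\le w^*$ and $u^*\le u$,
$$\Gamma_{u^*}+|u^*|(\nu-g)^{\otimes2}\preceq\Phi^*I,\qquad |u^*|(\nu-\mu_u)^{\otimes2}\preceq\Gamma_u. \tag{3}$$

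Consider an iteration with $\ell_6>6\Phi^*$, and let $A=\sum_{a\le6}v_a^{\otimes2}/\ell_a$. Then $\sum_iu_it_i=6$. Using (3) and $A^{1/2}\Gamma_uA^{1/2}\preceq I$,
$$\sum_iu_i^*t_i=\operatorname{tr}(A\Gamma_{u^*})+|u^*|(\nu-\mu_u)^\top A(\nu-\mu_u)\le2.$$
So $u^*$ loses at most half as much weight as $u-u^*$. As long as only such iterations have occurred, $|u^*|\ge M/2$ and the loop continues. Every update sets a positive weight to zero. Hence some iteration has $\ell_6\le6\Phi^*$ and $|u^*|\ge M/2$.

Let $\pi$ be the affine projection used in that iteration. By (3),
$$|u^*|\,\|\nu-\pi\nu\|^2\le6\Phi^*,\qquad \sum_iu_i^*\|\pi X_i-\pi\nu\|^2\le6\Phi^*,\qquad |u^*|\,\|\nu-g\|^2\le\Phi^*.$$
Some $y=\pi X_i\in L$ therefore satisfies $\|y-g\|\le(\sqrt{12}+1)\sqrt{2\Phi^*/M}$. For this $y$,
$$\Big\|\sum_iw_i^*(X_i-y)^{\otimes2}\Big\|\le\big(\sqrt{\Phi^*}+\sqrt M\|y-g\|\big)^2\le54\Phi^*.$$
Centering at the weighted mean only decreases such a matrix, so $\|\Gamma_{w'}\|\le108\Phi^*$ and $\Phi\le432\Phi^*$. ∎

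We return to the theorem. Let $w_H$ be the restriction of $w$ to $H$, so that $|w_H|\ge M-f\ge h/2$. Put $R=\mu_{w_H}$ and $o=R-\Pi R$. Then
$$F-\bar V=(\Pi\mu_w-\Pi R)+(R-\bar V)-o. \tag{4}$$
Fix a deterministic unit vector $v$. Write $\hat\sigma(v)^2=\frac1m\sum_{i\in H}\langle Z_i,v\rangle^2$ and $\hat\sigma_j=\hat\sigma(e_j)$. We bound the three terms of (4) along $v$.

*The Byzantine vectors.* By (1) and (2),
$$\|\Pi\mu_w-\Pi R\|^2\le\|\mu_w-R\|^2\le\delta^2:=\frac{4f\Phi}{nh}.$$
We have $K\ge\frac18\min\{\sqrt{fr},h\}$. This is clear if $k>0$. If $k=0$, then $f>\sqrt{fr}/2$ or $f>h/8$, and it follows from $K=s$. Lemmas 1–3 now give
$$\mathbb E\delta^2\le C\lambda\frac fh\left(1+\sqrt{\frac rs}+\frac rK\right)\le C\lambda\frac fh\left(1+\sqrt{\frac rf}+\frac rh\right)=C\rho^2. \tag{5}$$

*The reweighting of correct vectors.* We have $m-|w_H|\le n-M\le k+2f$. Applying (1) to $w_H\le\mathbf 1_H$ gives
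$$\langle R-\bar V,v\rangle^2\le\frac{2(k+2f)}h\,\hat\sigma(v)^2. \tag{6}$$
Since $v$ is fixed, $\mathbb E\hat\sigma(v)^2\le\lambda$. Also $k\le2\sqrt{fr}$. The expectation of (6) is thus at most $4\rho^2$.

*The clamp.* At most $f$ inputs exceed $\mathrm{hi}_j$ in coordinate $j$. Apply (1) to $w$ and its restriction to the remaining inputs, and do likewise for $\mathrm{lo}_j$. The squared distance from $(\mu_w)_j$ to $[\mathrm{lo}_j,\mathrm{hi}_j]$ is then at most $\frac{4f}{nh}(\Gamma_w)_{jj}$. As $\operatorname{tr}\Gamma_w\le n\Phi$, we get $\|\mu_w-\Pi\mu_w\|\le\sqrt n\,\delta$. The map $\mathrm{Id}-\Pi$ is 1-Lipschitz, so
$$\|o\|\le2\sqrt n\,\delta. \tag{7}$$

Let $D_j$ be the distance from $R_j$ to $[\mathrm{lo}_j,\mathrm{hi}_j]$. We claim that
$$D_j^2\le16(f/h)\,\hat\sigma_j^2. \tag{8}$$
If $k>0$, then $f\le h/8$ and $|w_H|-f\ge n/4$. The argument just used, applied to $w_H$, gives $D_j^2\le f(n/4)^{-2}m\hat\sigma_j^2$, which implies (8). If $k=0$, the same argument applied to $\mathbf 1_H$ places $\bar V_j$ within $\sqrt{f/h}\,\hat\sigma_j$ of the interval. Inequality (6) gives $|R_j-\bar V_j|\le2\sqrt{f/h}\,\hat\sigma_j$, and (8) follows again.

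If $\Phi=0$, then $o=0$ by (7). Otherwise $|o_j|=(D_j-\omega)_+\le D_j^2/(4\omega)$. We multiply the two available bounds on $|\langle o,v\rangle|$, so that $\Phi$ cancels:
$$\langle o,v\rangle^2\le2\sqrt n\,\delta\sum_j|v_j|\frac{D_j^2}{4\omega}\le\frac{4\sqrt r}n\Big(\frac fh\Big)^{3/2}\sum_j|v_j|\hat\sigma_j^2.$$
Now $\sum_j|v_j|\Sigma_{jj}\le\|\Sigma\|_{\mathrm F}\le\lambda\sqrt r$ and $\sqrt{fh}\le n$. Hence $\mathbb E\langle o,v\rangle^2\le4\lambda fr/h^2\le4\rho^2$.

*Conclusion.* We have shown that $\mathbb E\langle F-\bar V,v\rangle^2\le C\rho^2$ for every fixed unit vector $v$. Summing (6) and (8) over the coordinates and using $\Phi\le864S$ also gives the deterministic bound
$$\|F-\bar V\|^2\le CS/h. \tag{9}$$
Since $\mathbb E\bar V=g$ and $\mathbb ES=mT$, both bounds on the bias follow. They give $\langle\mathbb EF,g\rangle\ge\|g\|^2-\beta_0\|g\|$. Finally, (9) and $\|g\|\le\mathbb E\|G\|$ imply $\mathbb E\|F\|^q\le C_n\mathbb E\|G\|^q$ for $q=2,3,4$, with $C_n$ depending only on $n$. ∎

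## IV. Sieve: Strong Byzantine Resilience and Slowdown

**Theorem 2.** *Let $n>2f$.*

*(i) Under every attack, for every correct worker $i$ and every coordinate $j$,*
$$\mathbb E|F_j-V_{i,j}|\le2\sqrt{n\Sigma_{jj}}+Cn^{3/2}\sqrt{T/r}.$$
*With $r=d$, Sieve is therefore strongly resilient under the condition of Theorem 1.*

*(ii) Sieve needs $O(n^2d)+\operatorname{poly}(n)$ real operations, counting an $n\times n$ eigendecomposition as $\operatorname{poly}(n)$ operations.*

*(iii) Fix $n$, $f$ and $\kappa$, and let $r=d\to\infty$. Assume that $\|G-g\|^2/T\to1$ in probability, $\|\Sigma\|/T\to0$ and $\max_j\Sigma_{jj}\le\kappa T/d$. Then the lower limit of the slowdown is at least*
$$\big(1+n(\kappa/n^2)^{n-f-1}\big)^{-1}.$$

If the noise coordinates are i.i.d. from a fixed law of finite positive variance, (iii) applies with $\kappa=1$, and the bound is at least $1-n^{2-n}$.

*Proof.* **(i)** The interval $[\mathrm{lo}_j,\mathrm{hi}_j]$ lies within the range of the correct values. Thus $|F_j-V_{i,j}|\le2\max_{l\in H}|Z_{l,j}|+\omega$. Take expectations and use $\mathbb E\Phi\le864\,mT$.

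**(ii)** The Gram matrix costs $O(n^2d)$ and yields an isometric copy of the inputs in $\mathbb R^n$, where we run Steps 1–3. Step 2 has at most $n$ iterations, so $|L|\le n^2$. Forming $\mu_w$ and performing Step 4 cost $O(nd)$ with linear-time selection.

It remains to solve each program of Step 3 in time independent of the size of the Byzantine vectors. Let $R_0$ be the $\lceil M\rceil$-th smallest distance from $y$ to the inputs in $U$. If $R_0=0$, weights on the nearest inputs are optimal. Otherwise rescale so that $R_0=1$. Since $4M$ is an integer, every feasible $w$ puts weight at least $1/4$ at distance at least 1 from $y$. The optimum therefore lies in $[1/(4n),n]$.

Use the variables $w_i\max\{1,\|X_i-y\|^2\}$, which we may restrict to $[0,n]$. In these variables the objective is convex and $\sqrt n$-Lipschitz, and the domain is a box intersected with a hyperplane. Projected subgradient descent reaches additive error $1/(4n)$ in $\operatorname{poly}(n)$ operations.

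**(iii)** All $n$ workers are now correct. For $i\neq j$ we have $\mathbb E\langle Z_i,Z_j\rangle^2\le\|\Sigma\|T=o(T^2)$. So, on an event $\mathcal E$ of probability $1-o(1)$, the Gram matrix of the $Z_i$ is $T(I+o(1))$.

On $\mathcal E$ all pairwise distances are $(1+o(1))\sqrt{2T}$, and Step 1 discards nothing. Also $\|\Gamma_{w^\circ}\|=(1+o(1))MT/n$. Every $u\in\mathcal W$ satisfies
$$n\|\Gamma_u\|\ge\operatorname{tr}\Gamma_u=\frac1{2M}\sum_{i\ne j}u_iu_j\|X_i-X_j\|^2\ge(1-o(1))(M-1)T.$$
Since $M\ge3/2$, we have $M/(M-1)\le3$, and Step 3 selects $w^\circ$ for large $d$. Then $\mu_w$ is exactly the average $\bar X$ of all $n$ inputs. Moreover $\Phi\ge T/4$, so $\omega\ge\omega_0:=2n\sqrt{T/d}$.

Let $E_j$ be the distance from $g_j$ to $[\mathrm{lo}_j,\mathrm{hi}_j]$. On $\mathcal E$,
$$(F_j-g_j)^2\le(\bar X_j-g_j)^2+(E_j-\omega_0)_+^2.$$
If $E_j>t$, then at least $m$ inputs deviate from $g_j$ by more than $t$. Since $\binom nm\le4^{m-1}$, Chebyshev's inequality gives
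$$\mathbb E(E_j-\omega_0)_+^2\le\int_{\omega_0}^\infty2t\cdot4^{m-1}\Big(\frac{\Sigma_{jj}}{t^2}\Big)^mdt\le\Sigma_{jj}\Big(\frac\kappa{n^2}\Big)^{m-1}.$$

The nonnegative variables $\|Z_i\|^2/T$ have mean 1 and tend to 1 in probability, so they are uniformly integrable. By (9), the complement of $\mathcal E$ contributes $o(T)$ to the mean squared error. Altogether,
$$\mathbb E\|F-g\|^2\le T/n+T(\kappa/n^2)^{m-1}+o(T).\qquad∎$$

## V. Optimality of the Variance Condition

In this section a rule may be randomized, may know $\lambda$ and $r$, and may have any computational cost.

**Theorem 3.** *Let $n>2f\ge2$.*

*(i) Suppose that, for some finite $A$, a rule satisfies $\mathbb E\|F\|^2\le A(1+\mathbb E\|G\|^2)$ for all laws in $\mathcal P(\lambda,r)$, all $H$ and all attacks. Then the supremum $\beta$ of its bias over these instances is at least $c\rho$, where $c$ is universal.*

*(ii) Fix $n$, $f$, $\alpha<\pi/2$, $A<\infty$ and $0<\eta<\sqrt{f/(n(n-f))}$. For all large $d$, no rule satisfies*
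$$\langle\mathbb EF,g\rangle\ge(1-\sin\alpha)\|g\|^2\quad\text{and}\quad\mathbb E\|F\|^2\le A\,\mathbb E\|G\|^2$$
*for all $H$, all attacks and all laws $\mathcal N(g,\sigma^2I_d)$ with $\eta\sqrt d\,\sigma<\|g\|$.*

Part (ii) also excludes guarantees with $\sin\alpha=\eta\sqrt d\,\sigma/\|g\|$, as in [1]: apply it with a slightly larger $\eta$. In the other direction, Theorem 1 gives the control ratio $C\sqrt f/h$ when $\Sigma=\sigma^2I$ and $r=d\ge n^2$. For isotropic noise in high dimension and $f\le n/4$, the optimal control ratio is therefore $\Theta(\sqrt f/n)$.

*Proof of (i).* Assume $\beta<\infty$. Replace $F(X)$ by the average of $O^\top F(OX_{\pi(1)},\dots,OX_{\pi(n)})$ over orthogonal matrices $O$, permutations $\pi$ and the coins of the rule. Set it to zero where this average does not converge absolutely. By the moment assumption, that has probability zero in every instance. The new rule is deterministic, symmetric and orthogonally equivariant, and its bias is at most $\beta$.

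**Lemma 4.** *Let $v$ be a random vector independent of the correct vectors. Let $F'$ and $F''$ be the outputs under two attacks on the same correct vectors, where the attacks may depend on $v$. Then $\mathbb E|\langle F'-F'',v\rangle|\le2\beta\,\mathbb E\|v\|$.*

*Proof.* Condition on $v$. Choosing whichever attack gives the larger inner product with $v$ is itself an attack, and so is choosing the smaller. Both have bias at most $\beta$. ∎

**Lemma 5.** *We have $\beta^2\ge\lambda f/(32m)$. If $r\ge f$ and $\sqrt{fr}\le m/2$, then also $\beta^2\ge\lambda\sqrt{fr}/(144m)$.*

*Proof.* Take $r'\le r$ and $q_0\le1/(2r')$, and put $\tau=\sqrt{\lambda/q_0}$. For $q\in[0,q_0]^{r'}$, let $G=\tau e_j$ with probability $q_j$, and $G=0$ otherwise. This law lies in $\mathcal P(\lambda,r)$ and has mean $\tau q$.

Let the attackers send $(B,0)$, where $B$ is a random list of $f-1$ vectors, independent of $V=(V_1,\dots,V_m)$, whose law does not depend on $q$. The expected output $\psi(q)$ is a polynomial with $\|\psi(q)-\tau q\|\le\beta$. Differentiating and using the symmetry of $F$ gives
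$$\partial_j\psi(q)=m\,\mathbb E\big[F(V,B,\tau e_j)-F(V,B,0)\mid V_m=0\big]. \tag{10}$$
The conditioning event has probability at least $1/2$.

First take $r'=1$ and $q_0=f/(2m)$. Let $B$ consist of $t$ copies of $\tau e_1$, padded with zeros, where $t$ is uniform on $\{0,\dots,f-1\}$. The average over $t$ in (10) telescopes, and Lemma 4 gives $\psi_1'\le4\beta m/f$. Integrating over $[0,q_0]$ yields $\tau q_0-2\beta\le2\beta$. This is the first claim.

Next take $r'=r$, $p=\sqrt{fr}/m$ and $q_0=p/r$. Let $B$ consist of independent uniform elements of $\{\tau e_1,\dots,\tau e_r\}$. Independently draw uniform indices $J_1,\dots,J_f$, and put $v=\sum_ie_{J_i}$. Since $r\ge f$, we have $\mathbb E\|v\|^2\le2f$. Let $F'$ be the output under the attack $(\tau e_{J_1},\dots,\tau e_{J_f})$, and $F''$ the output under $(B,0)$. By (10) and Lemma 4,
$$\frac f{rm}\sum_{j\le r}\partial_j\psi_j=\mathbb E[\langle F'-F'',v\rangle\mid V_m=0]\le4\beta\sqrt{2f}.$$

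We bound the left side from below as in the van Trees inequality [18]. Draw the ratios $q_j/q_0$ independently from the density $30x^2(1-x)^2$ on $[0,1]$, whose Fisher information is 40. Integration by parts and Cauchy–Schwarz, applied to $\psi(q)-\tau q$, give
$$\mathbb E_q\sum_{j\le r}\partial_j\psi_j\ge r\tau-\beta\sqrt{40r}/q_0.$$
Combining the last two displays gives $\sqrt{\lambda p}\le(\sqrt{40}+4\sqrt2)\beta\le12\beta$. ∎

**Lemma 6.** $\ \beta^2\ge\lambda fr/(mn)$.

*Proof.* Let $\theta^2=\lambda f/(mn)$. Independently in each of the first $r$ coordinates, draw the $n$ inputs jointly from $\mathcal N(0,\lambda I_n+\theta^2\mathbf 1\mathbf 1^\top)$. Set the other coordinates to zero. Choose a uniform $m$-subset $H$ independently of the inputs $X$, and *define*
$$g=\frac fn\Big(\frac1m\sum_{i\in H}X_i-\frac1f\sum_{i\notin H}X_i\Big).$$

Given $H$, each of the first $r$ coordinates of $g$ has variance $\theta^2$. Its covariance with the same coordinate of $X_i$ is $\theta^2$ for each $i\in H$. Hence $g\sim\mathcal N(0,\theta^2I_r)$, and given $(g,H)$ the vectors $X_i$, $i\in H$, are independent with law $\mathcal N(g,\lambda I_r)$. The conditional law of the other inputs defines an attack.

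Averaging over $H$ gives $\mathbb E[g\mid X]=0$. Thus $0=\mathbb E\langle F,g\rangle\ge\mathbb E\|g\|^2-\beta\,\mathbb E\|g\|$, and $\beta^2\ge\mathbb E\|g\|^2=r\theta^2$. ∎

**Lemma 7.** *If $f\ge14h$, then $\beta^2\ge c\lambda(m/h+mr/h^2)$.*

*Proof.* Constant laws belong to $\mathcal P(\lambda,r)$, so
$$\text{if $m$ inputs equal }x,\text{ then }\|F-x\|\le\beta. \tag{11}$$
Let $p=8h/m$ and $\gamma^2=\lambda/p$. Mark each correct worker independently with probability $p$, and let $\ell$ be the number marked. By Chebyshev's inequality, the event $\mathcal E=\{2h\le\ell\le14h\}$ has probability at least $7/9$.

First let marked workers send $\gamma e_1$ and the other correct workers send 0. On $\mathcal E$ we have $h\le\ell\le f$, so the attackers can make $m$ inputs equal to either value. Lemma 4 and (11) give $\frac79(\gamma-2\beta)\le2\beta$, and so $\beta\ge\gamma/5$. This proves the lemma for $r\le C_0h$, where $C_0$ is a large universal constant.

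Suppose now that $r>C_0h$. Put $g=\Lambda e_1$, with $\Lambda$ large. Unmarked correct workers send $g$. Marked workers send $g+\gamma\xi_i$, with independent $\xi_i\sim\mathcal N(0,I_r)$. This law lies in $\mathcal P(\lambda,r)$.

On $\mathcal E$, let $\ell-h$ attackers send fresh marked vectors. There are then $t=2\ell-h\le27h$ marked vectors. Let $E$ be their linear span. The remaining $m-\ell$ attackers send the reflection of $g$ in $E$. This reflection permutes the inputs, so it fixes the output. Thus $F\in E$, and almost surely $F=\sum_{i\text{ marked}}a_iX_i$ for a unique $a\in\mathbb R^t$. Outside $\mathcal E$, all attackers send $g$.

Compare this attack with the one that always sends $g$. Lemma 4 and (11) give $\mathbb E[|F_1-\Lambda|\mathbf 1_{\mathcal E}]\le3\beta$. Let $\Xi$ be the $(r-1)\times t$ matrix formed by coordinates $2,\dots,r$ of the $\xi_i$. Given $t$, its least singular value is at least $\sqrt{r-1}-\sqrt t-x$ with probability at least $1-e^{-x^2/2}$ [19]. For large $C_0$ and $\Lambda$, the following conditions therefore define an event $\mathcal G\subseteq\mathcal E$ of probability at least $1/2$:

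- $F_1\ge\Lambda/2$;
- every marked vector has its first coordinate in $[0,2\Lambda]$;
- the least singular value of $\Xi$ is at least $\sqrt r/2$.

On $\mathcal G$, the first two conditions give $\|a\|\ge1/(4\sqrt t)$. Let $a_B$ be the Byzantine part of $a$, and let $D$ be the distance from $F$ to the span $E_H$ of the correct vectors. Deleting the first coordinate shows that $D\ge\gamma\sqrt r\,\|a_B\|/2$ on $\mathcal G$.

Given $\ell$, the marked vectors are exchangeable and $\mathcal G$ is symmetric in them. At least a third of them are Byzantine. Hence
$$\mathbb E[\|a_B\|\mathbf 1_{\mathcal G}]\ge\mathbb E\Big[\frac{\|a_B\|^2}{\|a\|}\mathbf 1_{\mathcal G}\Big]\ge\tfrac13\,\mathbb E[\|a\|\mathbf 1_{\mathcal G}],$$
and so $\mathbb E[D\mathbf 1_{\mathcal E}]\ge c\gamma\sqrt{r/h}$.

It remains to turn this distance into bias. Fix $j\le r$, and let $e_j^\perp$ be the component of $e_j$ orthogonal to $E_H$. The attackers can apply to their vectors any orthogonal map that fixes $E_H$ pointwise. By equivariance, they can thereby align the component of $F$ orthogonal to $E_H$ with either $e_j^\perp$ or $-e_j^\perp$. Lemma 4 gives $\mathbb E[D\|e_j^\perp\|\mathbf 1_{\mathcal E}]\le\beta$. On $\mathcal E$,
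$$\frac1r\sum_{j\le r}\|e_j^\perp\|\ge\frac1r\sum_{j\le r}\|e_j^\perp\|^2\ge1-\frac{14h+1}r\ge\frac12.$$
Averaging over $j$ yields $\beta\ge c\gamma\sqrt{r/h}$, as required. ∎

We now combine the lemmas. If $f<14h$, then $h\le m\le n<29h$, and Lemmas 5 and 6 give the first and third terms of $\rho^2$. The middle term is at most the first when $r<f$, and at most twice the third when $\sqrt{fr}>m/2$. In the remaining case it follows from Lemma 5. If $f\ge14h$, then $\sqrt{fr}/h\le f/h+fr/h^2$, and Lemma 7 suffices.

*Proof of (ii).* Use the construction of Lemma 6 with $r=d$ and $\lambda=\sigma^2$, and scale so that $\sigma=1$. Since $\eta<\theta$, the event $\mathcal G=\{\|g\|>\eta\sqrt d\}$ has probability $1-o(1)$. The assumed guarantees give
$$\mathbb E[\langle F,g\rangle\mathbf 1_{\mathcal G}]\ge(1-\sin\alpha)(1-o(1))\,\eta^2d,\qquad \mathbb E[\|F\|^2\mathbf 1_{\mathcal G}]=O(d).$$

Let $\mathcal X\supseteq\mathcal G$ be the event that, for the given inputs, *some* choice of $H$ gives $\|g\|>\eta\sqrt d$. As $H$ is uniform and independent of the inputs,
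$$\mathbb E[\|F\|^2\mathbf 1_{\mathcal X}]\le\binom nf\mathbb E[\|F\|^2\mathbf 1_{\mathcal G}]=O(d).$$
The event $\mathcal X$ depends only on the inputs, so $\mathbb E[\langle F,g\rangle\mathbf 1_{\mathcal X}]=0$. By Cauchy–Schwarz,
$$\mathbb E[\langle F,g\rangle\mathbf 1_{\mathcal G}]=-\mathbb E[\langle F,g\rangle\mathbf 1_{\mathcal X\setminus\mathcal G}]\le O(\sqrt d)\cdot\eta\sqrt{d\,\mathbb P(\mathcal G^c)}=o(d).$$
This is a contradiction for large $d$. ∎

## VI. Concluding Remarks

**Three regimes.** For $f\le n/4$, Theorems 1 and 3 show that the optimal squared bias has order
$$\begin{cases}\lambda f/n,& r\le f,\\ \lambda\sqrt{fr}/n,& f\le r\le n^2/f,\\ \lambda fr/n^2,& r\ge n^2/f.\end{cases}$$
In the middle regime, a rule must choose between dropping large correct gradients and admitting equally large Byzantine ones. Trimming about $\sqrt{fr}$ vectors balances these two costs. In the last regime, with $f$ fixed, the bias falls like $1/n$, although the estimation error falls only like $1/\sqrt n$.

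**Limitations and open questions.** Our universal constants are large, and we report no experiments, so we claim no practical gain at small $n$. We have not optimized the factor $n^{3/2}$ in the coordinate-wise bound. The slowdown result is asymptotic in $d$ and assumes that the norm of the noise concentrates. The lower bound on the bias is tight for all parameters, whereas the lower bound for Definition 1 itself is matched only in high dimension with $f/n$ bounded away from $1/2$. Finally, Sieve takes $r$ as an input, and we do not know whether a single rule can be optimal for all $r$ at once.
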